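\documentclass{article}
\usepackage{amssymb, amsthm, amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{\textbf{The probability that two real symmetric matrices are simultaneously diagonalizable via congruence, and its implications for definite pairs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $C_1,C_2$ be independent $n\times n$ real symmetric Gaussian (GOE) matrices. We ask how likely they are to be simultaneously diagonalizable via congruence (SDC). Equivalently, we ask what fraction of the unit ball in the space of pairs is filled by SDC pairs. We prove that the answer is $(e/4)^{n^2/8+O(n^{3/2})}$. The exponent is exactly half of the one found by Bergqvist and Forrester for non-symmetric pencils, whose method depends on an explicit eigenvalue density that is not available here. It follows that the Finsler--Calabi condition, the classical sufficient condition for SDC, detects only a fraction $(4/(9e))^{n^2/8+o(n^2)}$ of the SDC pairs. In a typical SDC pair, every non-zero linear combination has more than $0.09n$ eigenvalues of each sign, and the eigenvalues of $C_1^{-1}C_2$ follow the Cauchy law.
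\end{abstract}

\section{Introduction}

Let $\mathcal{S}^n$ denote the real symmetric matrices of order $n$, with the Frobenius norm $\|\cdot\|$. A collection $\{C_1,\ldots,C_m\}\subset\mathcal{S}^n$ is SDC if a single nonsingular real congruence makes all its members diagonal. The property turns a homogeneous quadratic program into a linear one, and it underlies the second-order cone reformulations of Ben-Tal and den Hertog \cite{BH}. The problem of recognizing it, listed by Hiriart-Urruty \cite{HU}, was treated for $m=2$ by Jiang and Li \cite{JL} and for all $m$ by Nguyen, Nguyen, Le and Sheu \cite{NNLS}. See \cite{BMV,LN} for complex and Hermitian versions. When $C_1$ is nonsingular, \cite[Corollary 1 and Theorem 2]{NNLS} state that the collection is SDC if and only if
\begin{itemize}
\item[(N1)] every $C_1^{-1}C_i$ is similar to a real diagonal matrix, and
\item[(N2)] every $C_jC_1^{-1}C_i$ is symmetric.
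\end{itemize}
Condition (N2) is a system of equations, and it is void for $m=2$. Condition (N1) holds on one open set of pairs and fails on another, so counting dimensions says nothing about it. The purpose of this paper is to measure how restrictive it is.

Let $C_1,C_2$ be independent, each with density proportional to $e^{-\|C\|^2/2}$ on $\mathcal{S}^n$ (the Gaussian orthogonal ensemble, GOE), and put
$$s_n=\Prob\big(\{C_1,C_2\}\text{ is SDC}\big).$$
Since the SDC pairs form a cone, $s_n$ is also the fraction of the unit ball of $\mathcal{S}^n\times\mathcal{S}^n$ that they occupy. Let us review what is known about it.

The classical source of SDC pairs is the theorem of Finsler \cite{Finsler} and Calabi \cite{Calabi}. For $n\ge3$, the forms $x^TC_1x$ and $x^TC_2x$ have no common zero $x\neq0$ if and only if the pair is \emph{definite}:
\begin{itemize}
\item[(F)] $\mu_1C_1+\mu_2C_2\succ0$ for some $\mu_1,\mu_2\in\R$.
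\end{itemize}
Definite pairs are SDC. Dean and Majumdar \cite{DM} found that
\begin{equation}\label{eq:DM}
\Prob(C_1\succ0)=3^{-n^2/4+o(n^2)}
\end{equation}
(see \cite{BAG} for the underlying large deviation principle), and this bounds $s_n$ from below. In the other direction, Lerario and Lundberg \cite{LL} showed that the expected number of real eigenvalues of $C_1^{-1}C_2$ has order $\sqrt n$, which gives $s_n=O(n^{-1/2})$. We know of no sharper bounds. In particular, these results do not tell whether (F) accounts for most SDC pairs or for almost none.

Much more is known without symmetry. For two matrices with independent standard Gaussian entries, Forrester and Mays \cite{FM} computed the joint density of the generalized eigenvalues. Bergqvist and Forrester \cite{BF} deduced an exact formula for the probability that all of them are real, which is also the probability that an $n\times n\times2$ Gaussian tensor has real rank $n$. It equals $(e/4)^{n^2/4+O(\log n)}$; see \cite{F25} for recent extensions. That approach rests on the Schur decomposition, which destroys the symmetry of $C_1$ and $C_2$.

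Our main result, Theorem \ref{thm:main}, is that for an absolute constant $c$,
$$-c\,n^{3/2}\le\log s_n+\gamma n^2\le c\,n\log n,\qquad \gamma=\frac18\log\frac4e=0.04828\ldots$$
The proof has three steps. We first write $s_n$ as an integral over $n$ angles and $n$ vectors in $\R^{2n+2}$. The Cauchy--Schwarz inequality then reduces the integral to \emph{doubled} configurations, in which each angle is accompanied by its antipode. Finally, a doubled configuration has a large common isotropic subspace, and this makes triangular coordinates available after all.

Some of the ideas come from elsewhere. The second step is modelled on reflection positivity in statistical mechanics \cite{FILS}. The third adapts Schur-form calculations such as those in \cite{Edelman,FM}. For the lower bound we use an eigenvector recursion of the kind introduced by Chalker and Mehlig \cite{CM}; see also \cite{BD}.

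The upper bound is proved in Section 2 and the lower bound in Section 3. In Section 4 we compare SDC with (F), describe a typical SDC pair, and return to collections of $m$ matrices. In all proofs $n$ is assumed large, and the constants in $O(\cdot)$ are absolute.

\section{The upper bound for the SDC probability}

We identify a pair with the complex symmetric matrix $X=C_1+\ii C_2$. With respect to Lebesgue measure on the real and imaginary parts of the entries $X_{ij}$, $i\le j$, its density is
$$K_n^{-1}e^{-\|X\|^2/2},\qquad K_n=(2\pi)^n\pi^{n(n-1)/2}.$$
Since $\E e^{\|X\|^2/4}=2^{n(n+1)/2}$, we have
\begin{equation}\label{eq:norm}
\Prob(\|X\|>n^2)\le e^{-n^3}.
\end{equation}
Let $\T=\R/2\pi\mathbb{Z}$. For $\theta\in\T^k$ and a real matrix $P$ with columns $p_1,\ldots,p_k$, write $D_\theta=\diag(e^{\ii\theta_1},\ldots,e^{\ii\theta_k})$ and
$$X_\theta(P)=PD_\theta P^T=\sum_{j}e^{\ii\theta_j}p_jp_j^T,\qquad \Delta(\theta)=\prod_{i<j}|\sin(\theta_i-\theta_j)|.$$
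An invertible $X$ is SDC exactly when $X=X_\theta(P)$ for some $\theta\in\T^n$ and some nonsingular $P\in\R^{n\times n}$.

The plan of this section is as follows. Lemma \ref{lem:weyl} expresses $s_n$ in the variables $(\theta,P)$, and Lemma \ref{lem:cut} truncates the integral. Lemma \ref{lem:cs} passes to doubled configurations, which are evaluated in Lemmas \ref{lem:V1}--\ref{lem:const}. We start from the classical QR integration formula.

\begin{lem}[{\cite[Section 2.1]{Muirhead}}]\label{lem:qr}
For $d\ge k$ and measurable $F\ge0$,
$$\int_{\R^{d\times k}}F(P)\,dP=\omega(d,k)\iint F\left(O\begin{pmatrix}R\\0\end{pmatrix}\right)\prod_{j=1}^kR_{jj}^{d-j}\,dR\,dO.$$
Here $dO$ is the Haar probability measure on the orthogonal group $\mathrm{O}(d)$, $R$ runs over the upper triangular $k\times k$ matrices with positive diagonal, and $\omega(d,k)=\prod_{l=d-k+1}^{d}2\pi^{l/2}/\Gamma(l/2)$.
\end{lem}

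From now on $N=2n+2$. For $0<M\le\infty$, let $\mathcal{B}_M^k$ be the set of matrices in $\R^{N\times k}$ whose columns have length at most $M$. Define
$$Z_M(\theta)=\int_{\mathcal{B}_M^n}e^{-\|X_\theta(P)\|^2/2}\,dP,\qquad c_n=\frac{\omega(n,n)}{n!\,K_n\,\omega(N,n)}.$$

\begin{lem}\label{lem:weyl}
For almost every SDC matrix $X$, the representation $X=X_\theta(P)$ is unique up to the order of the terms and the signs of the $p_j$. If $\mathcal{E}\subset\T^n$ is a Borel set invariant under permutations, then
$$\Prob\big(\text{SDC},\ \theta\in\mathcal{E},\ \max_j\|p_j\|\le M\big)=c_n\int_{\mathcal{E}}\Delta(\theta)Z_M(\theta)\,d\theta.$$
In particular, $s_n=c_n\int_{\T^n}\Delta(\theta)Z_\infty(\theta)\,d\theta$.
\end{lem}

\begin{proof}
Almost surely $X$ is invertible and $X\bar X^{-1}$ has distinct eigenvalues, since both conditions fail only on a proper algebraic set. If $X=X_\theta(P)$, then $X\bar X^{-1}=PD_\theta^2P^{-1}$. So the $p_j$ are determined up to order and real factors, and $|e^{\ii\theta_j}|=1$ forces these factors to be $\pm1$. Thus $(\theta,P)\mapsto X_\theta(P)$ is $2^nn!$ to one on the set where $\Delta(\theta)\det P\ne0$.

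To compute its Jacobian, write a variation of $P$ as $PQ$. The variation of $X$ is
$$P\big(QD_\theta+D_\theta Q^T+\ii D_\theta\diag(d\theta)\big)P^T.$$
For $i<j$, the $(i,j)$ entry of the middle factor is $e^{\ii\theta_j}Q_{ij}+e^{\ii\theta_i}Q_{ji}$, which contributes $|\sin(\theta_i-\theta_j)|$. The $(j,j)$ entry is $e^{\ii\theta_j}(2Q_{jj}+\ii\,d\theta_j)$, which contributes $2$. Congruence by $P$ contributes $|\det P|^{n+1}$ on each of the two copies of $\mathcal{S}^n$, and $Q\mapsto PQ$ has Jacobian $|\det P|^n$. The Jacobian is therefore $2^n\Delta(\theta)|\det P|^{n+2}$, and the required probability equals
$$\frac1{n!K_n}\int_{\mathcal{E}}\Delta(\theta)\int_{P\in\R^{n\times n},\ \|p_j\|\le M}|\det P|^{n+2}e^{-\|X_\theta(P)\|^2/2}\,dP\,d\theta.$$
The quantities $\|p_j\|$ and $\|X_\theta(P)\|^2=\sum_{i,j}\cos(\theta_i-\theta_j)(p_i^Tp_j)^2$ depend on $P$ only through $P^TP$. By Lemma \ref{lem:qr} with $d=n$, the inner integral is $\omega(n,n)$ times an integral over $R$ with weight $\prod_jR_{jj}^{(n-j)+(n+2)}=\prod_jR_{jj}^{N-j}$. By Lemma \ref{lem:qr} with $d=N$, that integral is $Z_M(\theta)/\omega(N,n)$.
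\end{proof}

The doubled integrals below diverge logarithmically when $M=\infty$. A very crude truncation is enough to deal with this.

\begin{lem}\label{lem:cut}
For $M=e^{n^7}$ we have $\Prob(\text{SDC},\ \max_j\|p_j\|>M)\le e^{-n^2}$.
\end{lem}

\begin{proof}
Let $q\ne0$ be a polynomial of degree at most $d$ with coefficients in $\mathbb{Z}[\ii]$, in independent real random variables $x_1,x_2,\ldots$ whose densities are at most $1$. Then
\begin{equation}\label{eq:small}
\Prob(|q|<\varepsilon^d)\le2d\varepsilon\qquad(0<\varepsilon\le1).
\end{equation}
This is clear for constants. In general, let $q_1$ be the leading coefficient of $q$ as a polynomial of degree $b$ in $x_1$. Where $q_1\neq0$ we have $q=q_1\prod_{l=1}^b(x_1-r_l)$, with roots $r_l$ depending only on the other variables. Given those variables, each event $|x_1-r_l|<\varepsilon$ has probability at most $2\varepsilon$. As $\deg q_1\le d-b$, induction on the number of variables gives \eqref{eq:small}.

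Take for $q$ the product of $\det X$ and the discriminant of $\lambda\mapsto\det(X-\lambda\bar X)$. It has degree at most $2n^2$ in the entries of $C_1,C_2$, and
$$|q|=|\det X|^{2n-1}\prod_{i<j}|\lambda_i-\lambda_j|^2,$$
where the $\lambda_j$ are the eigenvalues of $L=X\bar X^{-1}$. By \eqref{eq:norm}, and by \eqref{eq:small} with $\varepsilon=e^{-n^3}$, we have $\|X\|\le n^2$ and $|q|\ge e^{-2n^5}$ outside an event of probability at most $e^{-n^2}$.

Suppose that these two inequalities hold and that $X=X_\theta(P)$. Then $|\lambda_j|=1$ and $|\det X|\le n^{2n}$. Hence $|\det X|$ and all the $|\lambda_i-\lambda_j|$ are at least $e^{-3n^5}$, and the operator norm of $L$ is at most $\|X\|^n/|\det X|\le e^{4n^5}$. Since
$$e^{\ii\theta_j}p_jp_j^T=\Big(\prod_{i\ne j}\frac{L-\lambda_iI}{\lambda_j-\lambda_i}\Big)X,$$
we obtain $\|p_j\|^2\le n^2e^{8n^6}\le M^2$.
\end{proof}

For $\varphi\in\T^k$, define the \emph{doubled integral}
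$$W_M(\varphi)=\int_{\mathcal{B}_M^k}\int_{\mathcal{B}_M^k}e^{-\|X_\varphi(A)-X_\varphi(B)\|^2/2}\,dA\,dB.$$
It is the analogue of $Z_M$ for the angles $\varphi_1,\ldots,\varphi_k,\varphi_1+\pi,\ldots,\varphi_k+\pi$. The next lemma is the reason for moving from $\R^n$ to $\R^N$: the weight $|\det P|^{n+2}$, which coupled all the columns, has disappeared.

\begin{lem}\label{lem:cs}
Let $M<\infty$. If the coordinates of $\theta\in\T^n$ are split into two groups $\theta'$ and $\theta''$, then $Z_M(\theta)^2\le W_M(\theta')W_M(\theta'')$.
\end{lem}

\begin{proof}
Let $Y$ be a standard Gaussian vector in the real Euclidean space of complex symmetric $N\times N$ matrices, with inner product $\langle X,Y\rangle=\re\operatorname{tr}(X\bar Y)$. Then $e^{-\|X\|^2/2}=\E e^{\ii\langle X,Y\rangle}$. For $\varphi\in\T^k$ put $\psi_\varphi(Y)=\int_{\mathcal{B}_M^k}e^{\ii\langle X_\varphi(A),Y\rangle}dA$. By Fubini's theorem,
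$$Z_M(\theta)=\E\big[\psi_{\theta'}(Y)\psi_{\theta''}(Y)\big],\qquad W_M(\varphi)=\E|\psi_\varphi(Y)|^2.$$
The claim is now the Cauchy--Schwarz inequality.
\end{proof}

To evaluate $W_M$, fix $k\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$ and $\varphi\in\T^k$ with $\Delta(\varphi)\ne0$. Abbreviate $D=D_\varphi$ and $d_j=e^{\ii\varphi_j}$.

\begin{lem}\label{lem:V1}
Let $R\in\R^{k\times k}$ be upper triangular with positive diagonal, and let $w_j^T=R_{jj}e_j^TR^{-1}$. For $V_1\in\R^{k\times k}$ put $H=RDV_1^T+V_1DR^T$. The linear map $V_1\mapsto H$ is injective, and
$$\int_{\R^{k\times k}} e^{-\|H\|^2/2}\,dV_1=\frac{2^{-k/2}\pi^{k^2/2}}{\Delta(\varphi)(\det R)^k}\,h(R),\qquad\text{where}\quad\prod_{j=1}^k\|w_j\|^{-2}\le h(R)\le1.$$
\end{lem}

\begin{proof}
Put $V_1=RQ$. Then $dV_1=(\det R)^kdQ$ and $H=RH_0R^T$, where
\begin{equation}\label{eq:H0}
(H_0)_{ij}=d_iQ_{ji}+d_jQ_{ij}.
\end{equation}
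The map $Q\mapsto H_0$ is a bijection onto the space $\mathcal{L}$ of complex symmetric matrices with $\im(\bar d_j(H_0)_{jj})=0$ for all $j$. In the coordinates $\bar d_j(H_0)_{jj}\in\R$ and $(H_0)_{ij}\in\mathbb{C}$, $i<j$, its Jacobian is $2^k\Delta(\varphi)$.

Let $G$ be a complex symmetric $k\times k$ matrix with density $K_k^{-1}e^{-\|G\|^2/2}$. The density of $G_0=R^{-1}GR^{-T}$ at $H_0$ is $K_k^{-1}(\det R)^{2k+2}e^{-\|RH_0R^T\|^2/2}$. Integrating it over $\mathcal{L}$ gives the density at $0$ of the vector with components
$$\im\big(\bar d_j(G_0)_{jj}\big)=R_{jj}^{-2}\xi_j,\qquad \xi_j=\im(\bar d_j\,w_j^TGw_j).$$
The latter density is $(\det R)^2(2\pi)^{-k/2}h(R)$, where $h(R)=(\det\operatorname{Cov}\xi)^{-1/2}$. Therefore
$$\int e^{-\|H\|^2/2}\,dV_1=\frac{(\det R)^k}{2^k\Delta(\varphi)}\cdot\frac{K_k}{(\det R)^{2k+2}}\cdot\frac{(\det R)^2\,h(R)}{(2\pi)^{k/2}},$$
which is the stated formula.

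Since $\im(\bar d_jG)$ is a GOE matrix, $\xi_j$ has variance $\|w_j\|^4$. Hadamard's inequality then gives the lower bound on $h(R)$. For the upper bound, note that the variables $\eta_j=\im(\bar d_jG_{jj})$ are independent standard Gaussians. The vector $w_j$ has $j$th entry $1$ and zero entries before it. Hence $\xi=J\eta+\xi'$, where $J$ is triangular with unit diagonal and $\xi'$ is independent of $\eta$. It follows that $\operatorname{Cov}\xi\succeq JJ^T$, so $h(R)\le1$.
\end{proof}

We now introduce the triangular coordinates. Put $\nu=(N-2k+1)/2$. Let $T$ be a random upper triangular $k\times k$ matrix with independent entries, distributed as follows:
\begin{itemize}
\item for $i<j$, the entry $T_{ij}$ has density $\pi^{-1}e^{-|z|^2}$ on $\mathbb{C}$;
\item $T_{jj}=\rho_jd_j$, where $\rho_j$ has density $2\rho^{N-2k}e^{-\rho^2}/\Gamma(\nu)$ on $(0,\infty)$.
\end{itemize}
Note that
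\begin{equation}\label{eq:rho}
\E\rho_j^2=\nu,\qquad\E\rho_j^{-2}=\frac{2}{N-2k-1}\le\frac2n.
\end{equation}
For every $t\in(0,\infty)^k$ there is a unique factorization $T=RDS$ in which $R,S$ are real upper triangular and $R_{jj}=t_j$. Indeed, $S_{jj}=\rho_j/t_j$, and the equation
\begin{equation}\label{eq:Tij}
T_{ij}=R_{ii}d_iS_{ij}+R_{ij}d_jS_{jj}+\sum_{i<l<j}R_{il}d_lS_{lj}\qquad(i<j)
\end{equation}
determines the real numbers $R_{ij},S_{ij}$ by induction on $j-i$, because $d_i$ and $d_j$ are linearly independent over $\R$.

Given $T$ and $t$, draw $V_1$ with density proportional to $e^{-\|H\|^2/2}$, with $H$ as in Lemma \ref{lem:V1}. Independently, draw Haar distributed $O\in\mathrm{O}(N)$ and $O'\in\mathrm{O}(N-k)$. Set
\begin{equation}\label{eq:UV}
U=O\begin{pmatrix}R\\0\end{pmatrix},\qquad V=O\begin{pmatrix}V_1\\V_2\end{pmatrix},\qquad V_2=O'\begin{pmatrix}S^T\\0\end{pmatrix},
\end{equation}
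and $A=(U+V)/\sqrt2$, $B=(U-V)/\sqrt2$. We write $\E_t$ for the expectation in this model.

\begin{lem}\label{lem:tri}
Let $\Lambda_k=2^{-3k/2}\pi^{k^2-k/2}\,\omega(N,2k)\,\Gamma(\nu)^k$. Then
\begin{equation}\label{eq:W}
W_M(\varphi)=\frac{\Lambda_k}{\Delta(\varphi)^2}\int_{(0,\infty)^k}\E_t\Big[h(R)\,\mathbf{1}\{A,B\in\mathcal{B}^k_M\}\Big]\prod_{j=1}^k\frac{dt_j}{t_j}.
\end{equation}
In particular, $W_M(\varphi)\le(3n^7)^k\Lambda_k\Delta(\varphi)^{-2}$ for $M=e^{n^7}$.
\end{lem}

\begin{proof}
In the definition of $W_M$, make the orthogonal substitution $A=(U+V)/\sqrt2$, $B=(U-V)/\sqrt2$. It gives $X_\varphi(A)-X_\varphi(B)=UDV^T+VDU^T$. Next write $U$ and $V$ as in \eqref{eq:UV}. To do so, apply Lemma \ref{lem:qr} to $U$, and then to $V_2$ with its columns in reverse order. Since $\omega(N,k)\omega(N-k,k)=\omega(N,2k)$, the measure $dU\,dV$ becomes
$$\omega(N,2k)\prod_{j}R_{jj}^{N-j}S_{jj}^{N-2k-1+j}\,dR\,dS\,dV_1\,dO\,dO'.$$
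Moreover,
$$O^T(UDV^T+VDU^T)O=\begin{pmatrix}H&RDV_2^T\\V_2DR^T&0\end{pmatrix},$$
so the integrand is $e^{-\|H\|^2/2}e^{-\|T\|^2}$ with $T=RDS$.

Normalizing the weight in $V_1$ produces the factor computed in Lemma \ref{lem:V1}. By \eqref{eq:Tij}, when the diagonals are fixed, the bijection $(R_{ij},S_{ij})_{i<j}\mapsto(T_{ij})_{i<j}$ is block triangular, with Jacobian
$$\prod_{i<j}R_{ii}S_{jj}|\sin(\varphi_i-\varphi_j)|=\Delta(\varphi)\prod_jR_{jj}^{k-j}S_{jj}^{j-1}.$$
After these two steps, the exponent of $R_{jj}$ is $(N-j)-k-(k-j)=N-2k$, and that of $S_{jj}$ is $(N-2k-1+j)-(j-1)=N-2k$. Their product is $\rho_j^{N-2k}$, and $dR_{jj}\,dS_{jj}=d\rho_j\,dt_j/t_j$. Normalizing the weight in $T$ produces the factor $\pi^{k(k-1)/2}(\Gamma(\nu)/2)^k$. This proves \eqref{eq:W}.

If $A,B\in\mathcal{B}_M^k$, then the columns of $U$ and $V$ have length at most $2M$. Hence $R_{jj},S_{jj}\le2M$, that is, $\rho_j/(2M)\le t_j\le2M$. Since $h\le1$, the integral in \eqref{eq:W} is at most
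$$\prod_j\E\max\{0,\log(4M^2/\rho_j)\}\le\big(\log(4M^2)+\E\rho_1^{-2}\big)^k\le(3n^7)^k$$
when $M=e^{n^7}$.
\end{proof}

\begin{lem}\label{lem:const}
For $k\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$ we have $\log(c_n\Lambda_k)=n^2/8+O(n\log n)$.
\end{lem}

\begin{proof}
Both $n!$ and $\omega(N,2k)/\omega(N,n)$ are $e^{O(n\log n)}$. The powers of $\pi$ in $\omega(n,n)$, $K_n^{-1}$ and $\pi^{k^2-k/2}$ have total exponent $n^2/4-n^2/2+n^2/4+O(n)=O(n)$. What remains is $\Gamma(\nu)^k/\prod_{l=1}^n\Gamma(l/2)$, where $\nu=n/2+O(1)$. Stirling's formula gives
\begin{align*}
k\log\Gamma(\nu)&=\frac{n^2}4\log\frac n2-\frac{n^2}4+O(n\log n),\\
\sum_{l=1}^n\log\Gamma(l/2)&=\frac{n^2}4\log\frac n2-\frac{3n^2}8+O(n\log n).
\end{align*}
Subtracting the second line from the first proves the claim.
\end{proof}

We can now prove our first main result. Put
$$\Phi(\theta)=\prod_{i<j}|2\sin(\theta_i-\theta_j)|=\prod_{i<j}|e^{2\ii\theta_i}-e^{2\ii\theta_j}|.$$
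Hadamard's inequality for the Vandermonde determinant gives $\Phi\le n^{n/2}$ on $\T^n$, with equality at $\theta_j=j\pi/n$.

\begin{thm}\label{thm:upper}
For every non-empty Borel set $\mathcal{E}\subset\T^n$ invariant under permutations,
$$\Prob(\text{SDC},\ \theta\in\mathcal{E})\le e^{-n^2}+e^{-\gamma n^2+O(n\log n)}\sup_{\mathcal{E}}\Phi^{1/2}.$$
In particular, $s_n\le e^{-\gamma n^2+O(n\log n)}$.
\end{thm}

\begin{proof}
Let $M=e^{n^7}$ and $k=\lfloor n/2\rfloor$, and suppose that $\Delta(\theta)\neq0$. For every $k$-element set $\mathcal{I}\subset\{1,\ldots,n\}$, Lemmas \ref{lem:cs}, \ref{lem:tri} and \ref{lem:const} give
\begin{align*}
c_n\Delta(\theta)Z_M(\theta)&\le e^{n^2/8+O(n\log n)}\frac{\Delta(\theta)}{\Delta(\theta_{\mathcal{I}})\Delta(\theta_{\mathcal{I}^c})}\\
&=e^{n^2/8+O(n\log n)}\,2^{-k(n-k)}\prod_{i\in\mathcal{I},\,j\notin\mathcal{I}}|2\sin(\theta_i-\theta_j)|.
\end{align*}
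Take the geometric mean over all $\mathcal{I}$. Each pair $\{i,j\}$ is separated by the same proportion $\tau=k(n-k)/\binom n2\in[\frac12,1]$ of these sets. The last product is thus replaced by $\Phi(\theta)^\tau\le n^{n/4}\Phi(\theta)^{1/2}$. Since $\frac18-\frac14\log2=-\gamma$, we obtain
$$c_n\Delta(\theta)Z_M(\theta)\le e^{-\gamma n^2+O(n\log n)}\Phi(\theta)^{1/2}.$$
Now integrate over $\mathcal{E}$, whose measure is at most $(2\pi)^n$, and apply Lemmas \ref{lem:weyl} and \ref{lem:cut}.
\end{proof}

\section{The lower bound for the SDC probability}

Lemma \ref{lem:cs} is an equality at doubled configurations, and $\Phi$ is largest at equally spaced angles. We therefore integrate over a small set of angles near a doubled, equally spaced configuration. Two losses must be controlled: the factor $h(R)$ in \eqref{eq:W}, and the width of the set on which $Z_\infty$ remains comparable to the doubled integral. Both depend on the size of $R^{\pm1}$ and $S^{\pm1}$. A bound $e^{O(n)}$ on these matrices would change the constant $\gamma$. We show that $e^{O(\sqrt n)}$ holds.

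Throughout this section $k=\lfloor n/2\rfloor$. We call $\varphi\in\T^k$ \emph{spread} if $|\varphi_j-j\pi/(k+1)|\le n^{-3}$ for $j=1,\ldots,k$. For such $\varphi$ and $j\ne l$, the inequality $\sin x\ge2x/\pi$ on $[0,\pi/2]$ gives
\begin{equation}\label{eq:sep}
|\sin(\varphi_l-\varphi_j)|\ge\frac{\min\{|l-j|,\ k+1-|l-j|\}}{n}\ge\frac1n.
\end{equation}
We also have
\begin{equation}\label{eq:Dlow}
\Delta(\varphi)\ge2^{-n^2/8-O(n)}.
\end{equation}
To see this, note that $\Delta\ge2^{-k(k+1)/2}$ at the $k+1$ angles $j\pi/(k+1)$, $0\le j\le k$, by the equality case for $\Phi$. Deleting the angle $0$ does not decrease $\Delta$. Moving the other angles by at most $n^{-3}$ multiplies each factor by at least $1-2n^{-2}$.

\begin{lem}\label{lem:eig}
Let $\varphi$ be spread, and let $T=RDS$ be the random matrix of Section 2. Put $w_j^T=R_{jj}e_j^TR^{-1}$ and $z_j=S_{jj}S^{-1}e_j$. These vectors depend only on $T$, and
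$$\E\|w_j\|^2\le e^{2\pi\sqrt n},\qquad\E\|z_j\|^2\le e^{2\pi\sqrt n}.$$
\end{lem}

\begin{proof}
Write $w_j=(w_{j1},\ldots,w_{jk})^T$, so that $w_{jj}=1$ and $w_{ja}=0$ for $a<j$. The row $\bar d_jw_j^TT=R_{jj}e_j^TS$ is real. Taking the imaginary part of its $l$th entry gives, for $l>j$,
$$w_{jl}\,\rho_l\sin(\varphi_l-\varphi_j)=-\sum_{a=j}^{l-1}w_{ja}\im(\bar d_jT_{al}).$$
By induction, the $w_{ja}$ with $a<l$ are functions of the first $l-1$ columns of $T$. The variables $\im(\bar d_jT_{al})$, $a<l$, are centered Gaussians of variance $1/2$. They and $\rho_l$ are independent of each other and of those columns. By \eqref{eq:rho},
$$\E\sum_{a\le l}w_{ja}^2\le\Big(1+\frac1{n\sin^2(\varphi_l-\varphi_j)}\Big)\,\E\sum_{a<l}w_{ja}^2.$$
For fixed $j$, each value of the minimum in \eqref{eq:sep} occurs for at most two indices $l$. Hence
$$\E\|w_j\|^2\le\prod_{b=1}^\infty\Big(1+\frac n{b^2}\Big)^2=\Big(\frac{\sinh(\pi\sqrt n)}{\pi\sqrt n}\Big)^2\le e^{2\pi\sqrt n}.$$
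The vector $z_j$ has $j$th entry $1$ and zero entries after it, and $\bar d_jTz_j=S_{jj}Re_j$ is real. The same argument applies, using the rows $l=j-1,\ldots,1$ of $T$ in place of its columns.
\end{proof}

\begin{lem}\label{lem:Wlow}
If $\varphi$ is spread and $M=e^{24\sqrt n}$, then $W_M(\varphi)\ge e^{-O(n^{3/2})}\Lambda_k\Delta(\varphi)^{-2}$.
\end{lem}

\begin{proof}
Put $\kappa=e^{4\sqrt n}$, so that $M=\kappa^6$, and restrict the integral \eqref{eq:W} to $t\in[1,2]^k$. By Lemma \ref{lem:eig}, \eqref{eq:rho} and Markov's inequality, the event
$$\|T\|^2+\sum_j\big(\|w_j\|^2+\|z_j\|^2+\rho_j^{-2}\big)\le\kappa^2$$
has probability at least $1/2$. Assume that it occurs. Then $h(R)\ge\kappa^{-2k}$. The rows of $R^{-1}$ are $w_j^T/t_j$, and the columns of $S^{-1}$ are $t_jz_j/\rho_j$. Using also $S=D^{-1}R^{-1}T$ and $R=TS^{-1}D^{-1}$, we get
$$\|R^{-1}\|\le\kappa,\qquad\|S^{-1}\|\le2\kappa^2,\qquad\|S\|\le\kappa^2,\qquad\|R\|\le2\kappa^3.$$

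Given $T$, the matrix $H$ is a standard Gaussian vector in a real subspace of dimension $k^2\le n^2/4$. So $\|H\|\le n$ with conditional probability at least $3/4$. In that case $H_0=R^{-1}HR^{-T}$ has norm at most $n\kappa^2$. From \eqref{eq:H0} we have $|Q_{jj}|=|(H_0)_{jj}|/2$ and $Q_{ij}\sin(\varphi_j-\varphi_i)=\im(\bar d_i(H_0)_{ij})$. Thus $\|Q\|\le n^2\kappa^2$ by \eqref{eq:sep}, and $\|V_1\|=\|RQ\|\le2n^2\kappa^5$. Every column of $A$ and $B$ then has length at most
$$\|U\|+\|V\|\le\|R\|+\|V_1\|+\|S\|\le\kappa^6.$$
The integral in \eqref{eq:W} is therefore at least $\frac38(\log2)^k\kappa^{-2k}=e^{-O(n^{3/2})}$.
\end{proof}

Together with Theorem \ref{thm:upper}, these lemmas determine the exponent.

\begin{thm}\label{thm:main}
There is an absolute constant $c$ such that, for all $n\ge2$, the probability $s_n$ that two independent $n\times n$ GOE matrices are SDC satisfies
$$e^{-cn^{3/2}}\Big(\frac e4\Big)^{n^2/8}\le s_n\le e^{cn\log n}\Big(\frac e4\Big)^{n^2/8}.$$
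\end{thm}

\begin{proof}
Since $s_n>0$ for every $n$, we may assume that $n$ is large. The upper bound is part of Theorem \ref{thm:upper}.

For the lower bound, let $M=e^{24\sqrt n}$ and $\delta=M^{-5}$. Let $\Omega\subset\T^n$ consist of the vectors $\theta$ with
$$\theta_j=\varphi_j,\qquad\theta_{k+j}=\varphi_j+\pi+\delta_j\qquad(j=1,\ldots,k),$$
where $\varphi$ is spread and $\delta\le\delta_j\le2\delta$. If $n$ is odd, we also require $|\theta_n|\le n^{-3}$. The measure of $\Omega$ is at least $n^{-3(k+1)}\delta^k=e^{-O(n^{3/2})}$. Fix $\theta\in\Omega$.

We first estimate $Z_\infty(\theta)$. Restrict the integral to matrices $P$ whose first $2k$ columns form $(A,B)$ with $A,B\in\mathcal{B}_M^k$. If $n$ is odd, restrict the last column to the ball $\|p_n\|^2\le\delta$, whose volume is at least $(\delta/N)^{N/2}=e^{-O(n^{3/2})}$. With $X_0=X_\varphi(A)-X_\varphi(B)$ we have
$$\|X_0\|\le nM^2,\qquad\|X_\theta(P)-X_0\|\le2k\delta M^2+\delta\le2nM^{-3}.$$
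Hence $\|X_\theta(P)\|^2\le\|X_0\|^2+1$, and Lemma \ref{lem:Wlow} gives
$$Z_\infty(\theta)\ge e^{-O(n^{3/2})}W_M(\varphi)\ge e^{-O(n^{3/2})}\Lambda_k\Delta(\varphi)^{-2}.$$

We next estimate $\Delta(\theta)$. Each pair $i<j\le k$ contributes four factors, and by \eqref{eq:sep} each of them is at least $(1-2n\delta)|\sin(\varphi_i-\varphi_j)|$. The $k$ factors $\sin\delta_j$ are at least $\delta/2$. If $n$ is odd, the $2k$ factors involving $\theta_n$ are at least $1/(2n)$. Thus $\Delta(\theta)\ge e^{-O(n^{3/2})}\Delta(\varphi)^4$.

Combining the two estimates with \eqref{eq:Dlow} and Lemma \ref{lem:const}, we find that on $\Omega$
$$c_n\Delta(\theta)Z_\infty(\theta)\ge e^{-O(n^{3/2})}\,e^{n^2/8}\,2^{-n^2/4}=e^{-O(n^{3/2})}\Big(\frac e4\Big)^{n^2/8}.$$
Integrating over $\Omega$ and applying Lemma \ref{lem:weyl} completes the proof.
\end{proof}

\section{Implications for definite pairs and quadratic optimization}

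In quadratic optimization, the SDC property is often obtained from the definiteness condition (F). The first corollary measures how much is lost in doing so. Part (i) uses the cited formula \eqref{eq:DM}, while part (ii) does not.

\begin{cor}\label{cor:def}
Let $C_1,C_2$ be independent GOE matrices.
\begin{itemize}
\item[(i)] $\Prob\big(\text{{\rm(F)} holds}\mid\text{SDC}\big)=\big(4/(9e)\big)^{n^2/8+o(n^2)}$.
\item[(ii)] For large $n$, conditionally on SDC, the following holds with probability at least $1-e^{-n^2/100}$. For every $(\mu_1,\mu_2)\ne0$, the matrix $\mu_1C_1+\mu_2C_2$ has more than $0.09n$ positive and more than $0.09n$ negative eigenvalues.
\end{itemize}
\end{cor}

\begin{proof}
For each $\alpha\in\T$, the matrix $C(\alpha)=C_1\cos\alpha+C_2\sin\alpha$ is GOE. Let $\mathcal{N}\subset\T$ consist of $4n^5$ equally spaced angles. By \eqref{eq:norm} we may discard the event $\|X\|>n^2$. Outside it, every $\alpha$ admits $\beta\in\mathcal{N}$ with $\|C(\alpha)-C(\beta)\|\le n^{-3}$ and $\|C(\beta)\|\le n^2$.

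For (i), if (F) holds, then $C(\beta)+n^{-3}I\succ0$ for some $\beta\in\mathcal{N}$. On the ball $\|C\|\le n^2$, translation by $n^{-3}I$ changes the GOE density by a factor of at most $e$. Therefore
$$\Prob(C_1\succ0)\le\Prob(\text{(F) holds})\le4en^5\,\Prob(C_1\succ0)+e^{-n^3}.$$
Since (F) implies SDC, the claim follows from \eqref{eq:DM} and Theorem \ref{thm:main}.

For (ii), let $f(C)$ be the Frobenius distance from $C$ to the set of symmetric matrices with at most $0.09n$ positive eigenvalues. Let $\lambda_1\ge\cdots\ge\lambda_n$ be the eigenvalues of $C$. The Hoffman--Wielandt inequality gives $f(C)^2\ge\sum_{j>0.09n}\max\{\lambda_j,0\}^2$. By Wigner's theorem, the empirical distribution of the $\lambda_j/\sqrt{n/2}$ for a GOE matrix tends in probability to the semicircle law $\sigma$ on $[-2,2]$. (See \cite{AGZ} for both facts.) Direct integration gives
$$\sigma([\sqrt2,2])=\frac14-\frac1{2\pi}>0.09,\qquad\int_0^{\sqrt2}x^2\,d\sigma=\frac14.$$
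So a median $a_n$ of $f$ satisfies $a_n^2\ge n^2/8-o(n^2)$. As $f$ is $1$-Lipschitz, Gaussian concentration \cite{Ledoux} yields
$$\Prob(f\le1)\le e^{-(a_n-1)^2/2}\le e^{-n^2/16+o(n^2)}.$$
If the property in (ii) fails, then $f(C(\alpha))=0$ for some $\alpha$, and so $f(C(\beta))\le1$ for some $\beta\in\mathcal{N}$. The unconditional probability of failure is thus at most $e^{-n^2/16+o(n^2)}$. Divide by $s_n$ and note that $1/16-\gamma>1/100$.
\end{proof}

For an SDC pair, the joint range $\{(x^TC_1x,x^TC_2x):x\in\R^n\}$ is a convex polyhedral cone, and under (F) this cone is pointed. By Corollary \ref{cor:def}(ii), the joint range of a typical SDC pair lies in no half-plane, so it is all of $\R^2$. A method that assumes a positive semidefinite combination therefore reaches only an exponentially small part of the SDC pairs, whereas the test (N1) recognizes almost all of them.

Theorems \ref{thm:upper} and \ref{thm:main} also describe the diagonal form of a typical SDC pair.

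\begin{cor}
For large $n$, conditionally on SDC, the following holds with probability at least $1-e^{-n^{3/2}}$. The empirical distribution function of the eigenvalues of $C_1^{-1}C_2$ is uniformly within $O(n^{-1/4}\sqrt{\log n})$ of the Cauchy distribution function $\frac12+\frac1\pi\arctan x$.
\end{cor}

\begin{proof}
The eigenvalues are $\tan\theta_j$. Put $\zeta_j=e^{2\ii\theta_j}$, $u_l=\sum_j\zeta_j^l$ and $r=1-1/n$. For $|\zeta|=1$ we have $r|1-\zeta|^2\le|1-r\zeta|^2$. Hence
\begin{align*}
2\log\Phi(\theta)&\le\sum_{i,j}\log|1-r\zeta_i\bar\zeta_j|+O(n\log n)\\
&=-\sum_{l\ge1}\frac{r^l|u_l|^2}{l}+O(n\log n)\le-\frac14\sum_{l=1}^n\frac{|u_l|^2}l+O(n\log n).
\end{align*}
Let $\mathcal{E}$ be the set on which $\sum_{l\le n}|u_l|^2/l>c'n^{3/2}$. If the constant $c'$ is large enough, Theorems \ref{thm:upper} and \ref{thm:main} give $\Prob(\theta\in\mathcal{E}\mid\text{SDC})\le e^{-n^{3/2}}$. By the Erd\H{o}s--Tur\'an inequality \cite{KN}, the discrepancy of the $\zeta_j$ over arcs of the circle is $O\big(n^{-1}+n^{-1}\sum_{l\le n}|u_l|/l\big)$. Outside $\mathcal{E}$, the Cauchy--Schwarz inequality bounds this by $O(n^{-1/4}\sqrt{\log n})$. Finally, the tangent of a uniform angle has the Cauchy law.
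\end{proof}

We now return to collections of $m\ge3$ matrices. For $n\geq2$, independent GOE matrices violate the equations (N2) almost surely. Once these equations are imposed, the cost of (N1) does not grow with $m$.

\begin{cor}
Let $C_1,C_2$ be independent GOE matrices, and let $C_3,\ldots,C_m\in\mathcal{S}^n$ be chosen by any rule for which {\rm(N2)} holds. Then $\{C_1,\ldots,C_m\}$ is SDC with probability exactly $s_n=(e/4)^{n^2/8+O(n^{3/2})}$.
\end{cor}

\begin{proof}
By (N2), each $C_1^{-1}C_j$ commutes with $C_1^{-1}C_2$. Almost surely the latter has distinct eigenvalues, so each $C_1^{-1}C_j$ is a real polynomial in it. Thus (N1) holds for all $i$ if and only if it holds for $i=2$.
\end{proof}

Two questions are left open. Theorem \ref{thm:main} does not identify the second-order term of $\log s_n$. The growth rate in Lemma \ref{lem:eig} suggests that it is negative and of order $n^{3/2}$, in contrast with the logarithmic correction in \cite{BF}, but we have not proved this. We also expect that $0.09$ in Corollary \ref{cor:def}(ii) can be replaced by any constant below $1/2$, at the price of a smaller constant in the probability bound.

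\end{document}
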